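\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\inP}{\overset{\mathrm{pr}}{\rightarrow}}
\newcommand{\inD}{\Rightarrow}
\newcommand{\T}{\intercal}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dhat}{\widehat{d}_{\mathrm{L}}}
\newcommand{\dbar}{\overline{d}_{\mathrm{L}}}
\newcommand{\dtil}{\widetilde{d}_{\mathrm{L}}}
\newcommand{\rrob}{\widehat{r}_{\mathrm{L}}^{\lozenge}}
\newcommand{\Drob}{\widehat{D}_{\mathrm{L}}^{\lozenge}}
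\newcommand{\rpos}{\widehat{r}_{\mathrm{L}}^{+}}
\newcommand{\Ybar}{\overline{Y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{P}

\begin{document}

\begin{center}
{\large\bf A DIRECT PROOF OF THE LIMIT THEOREM FOR\\[3pt]
MULTIPLE IMPUTATION LIKELIHOOD RATIO TESTS}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
The multiple imputation (MI) likelihood ratio test of Chan and Meng maximizes the
average of $m$ completed-data log-likelihoods, and calibrates the result by the
likelihood lost in pooling. However, the existing derivation of its limiting
distribution is indirect: it (i) approximates the pooled maximizer by an average of
estimators; (ii) orthogonalizes the nuisance parameter; (iii) passes through the MI
Wald test; and (iv) analyzes the numerator and the denominator separately. We avoid
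all four steps by means of one finite-sample inequality. The average deviance,
minimized over any set containing the true parameter, equals a between-imputation
mean square plus a squared distance, with a relative error no larger than that of the
individual Hessians. The null distribution then follows from the independence of the
mean and the residuals of a normal sample, and the same inequality shows that the
estimated odds of missing information are consistent. The regularity conditions that
the original proof uses tacitly are also made explicit.
\end{quotation}

\section{Earlier Successes and Remaining Detours}

\subsection{The Need for a Direct Proof}
An analyst who receives $m$ completed versions of an incomplete data set must turn
$m$ complete-data answers into one. This is the task of multiple imputation (MI)
inference \citep{rubin87}. Combining rules for Wald tests were given by
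\citet{rubin87} and \citet{li91}, and \citet{mr92} carried them over to likelihood
ratio tests (LRTs) by evaluating the likelihoods at averaged estimates. The resulting
statistic depends on the parametrization and may fall below zero.

\citet{cm22}, hereafter CM, removed both faults by maximizing the averaged
log-likelihood. They also estimated the odds of missing information without reference
to the null hypothesis. Their main result is the limit theory for this test: the
estimated odds are consistent (their Theorem~2) and have a scaled $\chi^2$ limit for
fixed $m$ (Theorem~3), and the test statistic has an explicit limiting null
distribution (Theorem~4).\footnote{In the arXiv version of February 2019, these are
Theorems 2.4, 2.6 and 2.7.} \citet{grund23} examined the test by simulation.
\citet[Theorem~3.1]{chan22} obtained the joint limit of stacked Wald, LRT and score
statistics for a given parameter of interest, allowing unequal fractions of missing
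information.

The statistics of CM involve only the \emph{values} of several maxima. Yet their proof
works through the \emph{locations} of those maxima, and this is why it needs several
outside results. We bound the values directly. Inequalities between functions survive
both averaging and minimization, so a bound for one completed data set passes at once
to the pooled statistics.

\subsection{Summary of the Contributions}
\begin{itemize}[itemsep=1pt]
\item In terms of method, one deterministic inequality (Lemma~\ref{lem}) handles both
the numerator and the denominator of the test. We expand neither pooled maximizer, and
quote no theorem on MI or on LRTs, not even that of Wilks.
\item In terms of scope, Theorem~\ref{thm} contains Theorems~2--4 of CM, with nuisance
parameters, nonlinear hypotheses and dependent observations allowed.
Corollary~\ref{cor} recovers their Theorem~1 and Lemma~1, on which the main result no
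longer rests.
\item In terms of rigor, we state the two facts that CM use beyond their listed
assumptions. One we derive from their uniqueness assumption whenever restricted maxima
exist. Without the other the theorem is false (Example~\ref{ex}).
\end{itemize}

The rest of this section fixes notation and reviews the existing proof.
Section~\ref{sec:main} states the results, Section~\ref{sec:comp} compares the two
arguments, and Section~\ref{sec:end} concludes. Appendix~\ref{app:A} gives the example
and Appendix~\ref{app:B} the proofs.

\subsection{Notation and the Pooled Test}
The complete data $X$, of size $n$, follow a model $f(\cdot\mid\psi)$, where $\psi$
ranges over an open set $\Psi\subseteq\mathbb{R}^h$ and has true value $\psi^\star$.
We test $H_0:\psi^\star\in\Psi_0=\{\psi\in\Psi:\theta(\psi)=\theta_0\}$. This
hypothesis imposes $k$ restrictions in the usual sense: under $H_0$, the map
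$\theta:\Psi\to\mathbb{R}^k$ is continuously differentiable near $\psi^\star$, and its
Jacobian $G$ at $\psi^\star$ has rank $k$.

The observed data $X_{\obs}$ are completed to $X^{(1)},\ldots,X^{(m)}$. Put
$L^{(\ell)}(\psi)=\log f(X^{(\ell)}\mid\psi)$, and let an overbar denote an average
over $\ell$. The maximizers of $L^{(\ell)}$ over $\Psi$ and $\Psi_0$ are
$\widehat\psi^{(\ell)}$ and $\widehat\psi^{(\ell)}_0$, with averages $\overline\psi$
and $\overline\psi_0$. The maximizers of $\overline L$ are $\widehat\psi^*$ and
$\widehat\psi^*_0$. For $A\subseteq\Psi$, define the \emph{pooled deviance}
\begin{equation}\label{eq:Delta}
\Delta(A)=\inf_{\psi\in A}\frac{2}{m}\sum_{\ell=1}^m
\bigl\{L^{(\ell)}(\widehat\psi^{(\ell)})-L^{(\ell)}(\psi)\bigr\}.
\end{equation}
In these terms, CM's pooled LRT statistic, estimator of the odds, and recommended test
statistic are
\begin{equation}\label{eq:stats}
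\dhat=\Delta(\Psi_0)-\Delta(\Psi),\qquad
\rrob=\frac{m+1}{h(m-1)}\,\Delta(\Psi),\qquad
\Drob=\frac{\dhat}{k(1+\rrob)}.
\end{equation}
Our $\Delta(\Psi)$ is their $\overline\delta_{\mathrm L}-\widehat\delta_{\mathrm L}$.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
$\inD$ and $\inP$ for convergence in distribution and in probability.

\subsection{The Current Proof and Its Detours}\label{sec:old}
CM begin with the numerator. They choose a nuisance parameter orthogonal to $\theta$
and expand $\overline L$ about $\widehat\psi^*$. Lemma~1 of \citet{wr98} lets them
replace the pooled estimator of $\theta$ by the average of the individual ones. A
result of \citet{cr87} shows that imposing $H_0$ moves the nuisance estimate by only
$O_p(1/n)$. This reduces $\dhat$ to an MI Wald statistic. Together with the
equivalences of \citet{mr92} and a $k$-dimensional normal representation, it yields
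their Theorem~1 and Lemma~1.

They then start again for the denominator. A second expansion, now about each
$\widehat\psi^{(\ell)}$, and a second replacement of the pooled estimator lead to a
trace formula (Theorem~2). An $h$-dimensional normal representation gives its
distribution (Theorem~3). Theorem~4 joins the two representations.

\section{A Simplified Limit Theory}\label{sec:main}

\subsection{Regularity Conditions}
The first three assumptions are the parts of CM's Assumptions 2--4 that we need, with
the factor $n$ in $\cU$ written out.

\begin{assumption}[Likelihood]\label{a:lik}
(a) The complete-data log-likelihood $L$ is twice continuously differentiable on
$\Psi$.
(b) Its maximizer is its only stationary point.
(c) $-n^{-1}\nabla^2L(\psi^\star)\inP\cI$, a positive-definite matrix; put
$\cU=(n\cI)^{-1}$.
(d) The observed-data maximum likelihood estimator satisfies
$\cT^{-1/2}(\widehat\psi_{\obs}-\psi^\star)\inD\cN_h(0,I_h)$ for deterministic
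matrices $\cT$.
\end{assumption}

\begin{assumption}[Proper imputation]\label{a:imp}
Let $\cB=\cT-\cU$. Given $X_{\obs}$, the imputations are independent, and the
conditional law of each $\cB^{-1/2}(\widehat\psi^{(\ell)}-\widehat\psi_{\obs})$
converges to $\cN_h(0,I_h)$ in probability. (If $\cB=0$, this is read as
$\sqrt n(\widehat\psi^{(\ell)}-\widehat\psi_{\obs})\inP0$.) If $m\to\infty$ with $n$,
the sample covariance matrix $B$ of the $\widehat\psi^{(\ell)}$ satisfies
$\cT^{-1}(B-\cB)\inP0$.
\end{assumption}

\begin{assumption}[Equal fractions of missing information]\label{a:efmi}
$\cT=(1+r)\,\cU$ for some $r\ge0$.
\end{assumption}

Put $r_m=(1+1/m)r$. We work in standardized coordinates:
\begin{equation}\label{eq:std}
u(\psi)=\cU^{-1/2}(\psi-\psi^\star),\qquad
Y_\ell=u(\widehat\psi^{(\ell)}),\qquad
S=\frac1m\sum_{\ell=1}^m|Y_\ell-\Ybar|^2.
\end{equation}
The relative error of the Hessians on a ball of radius $R$ is
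\[
\varepsilon(R)=\max_{\ell\le m}\ \sup_{|u(\psi)|\le R}
\bigl\|-\cU^{1/2}\nabla^2L^{(\ell)}(\psi)\,\cU^{1/2}-I_h\bigr\|,
\]
with $\varepsilon(R)=\infty$ if the ball is not contained in $\Psi$.

CM's proofs use two further facts. They take the pooled maximizers to be within
$o_p(n^{-1/2})$ of $\overline\psi$ and $\overline\psi_0$. They also replace the
Hessians at random intermediate points by a common matrix, for all $\ell$ at once,
under the name of lower order variability. We put these facts in the following form.

\begin{assumption}[Tacit conditions]\label{a:tacit}
(a) At least one of the following holds:
\begin{enumerate}[nosep,leftmargin=3.5em]
\item[(a1)] with probability tending to one, every $L^{(\ell)}$ attains its supremum
on every nonempty relatively closed subset of $\Psi$;
\item[(a2)] $\widehat\psi^*$, and under $H_0$ also $\widehat\psi_0^*$, is
$\sqrt n$-consistent.
\end{enumerate}
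(b) $\varepsilon(R)\inP0$ for each fixed $R$. If $m\to\infty$ with $n$, then
$\varepsilon(R_n)\inP0$, where
\begin{equation}\label{eq:Rn}
R_n=1+3\max_{\ell\le m}|Y_\ell|+\rho_n.
\end{equation}
Here $\rho_n=0$ under (a1); otherwise, $\rho_n$ is the largest value of $|u(\cdot)|$
at the estimators in (a2).
\end{assumption}

Condition (a2) is weaker than the first fact, so part (a) costs no generality.
Condition (a1) lets us assume nothing about where the pooled maximizers lie. It holds
whenever the likelihood vanishes at the boundary of $\Psi$ and at infinity, a
condition of the kind studied by \citet{mss81}. Part (b) says that the convergence in
Assumption~\ref{a:lik}(c) is locally uniform for the completed data sets.
Example~\ref{ex} shows that it cannot be omitted.

\subsection{A Two-Sided Bound for the Pooled Deviance}
If every $L^{(\ell)}$ were exactly quadratic with Hessian $-\cU^{-1}$, the average in
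(\ref{eq:Delta}) would be
\begin{equation}\label{eq:anova}
\frac1m\sum_{\ell=1}^m|u-Y_\ell|^2=S+|u-\Ybar|^2,
\end{equation}
and its infimum over a set would be $S$ plus the squared distance from $\Ybar$ to that
set. In general, this is correct up to a factor $1\pm\varepsilon$.

\begin{lemma}\label{lem}
Fix $m\ge1$ and the completed data sets, and suppose Assumption~\ref{a:lik}(a,b). Let
$\psi^\star\in A\subseteq\Psi$, $R>3\max_\ell|Y_\ell|$ and
$\varepsilon=\varepsilon(R)\le1/2$. Suppose that the suprema in (a1) are attained, or
that $\overline L$ has a maximizer over $A$ with $|u(\psi)|\le R$. Then
\begin{equation}\label{eq:key}
(1-\varepsilon)\bigl\{S+\dist^2(\Ybar,u(A))\bigr\}
\ \le\ \Delta(A)\ \le\
(1+\varepsilon)\bigl\{S+\dist^2(\Ybar,u(A))\bigr\}.
\end{equation}
\end{lemma}

The lemma involves no probability, places no condition on the shape of $A$, and has no
constant that depends on $m$. For $A=\Psi$ the distance is zero, so $\rrob$ measures
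the spread of the $Y_\ell$, whether or not $H_0$ is true. Under $H_0$ we may also take
$A=\Psi_0$. Then $S$ cancels from $\dhat$, which measures only the position of their
mean.

\subsection{Consistency and Reference Null Distributions}
Let $M_1\sim\chi^2_k/k$, $M_2\sim\chi^2_{k(m-1)}/\{k(m-1)\}$ and
$M_3\sim\chi^2_{h(m-1)}/\{h(m-1)\}$ be independent.

\begin{theorem}[Chan and Meng]\label{thm}
Suppose Assumptions~\ref{a:lik}--\ref{a:tacit} and $m>1$.
\begin{enumerate}[itemsep=1pt,label=(\roman*)]
\item For all $m$ and $n$, both $\dhat$ and $\rrob$ are non-negative and invariant to
re-parametrization.
\item For any $\psi^\star$ and fixed $m$, we have $\rrob\inD r_mM_3$ as $n\to\infty$.
\item Under $H_0$, for fixed $m$, we have
$(\dhat/k,\ \rrob)\inD((1+r_m)M_1,\ r_mM_3)$ as $n\to\infty$. Hence
\[
\Drob\inD\frac{(1+r_m)M_1}{1+r_mM_3}.
\]
\item For any $\psi^\star$, we have $\rrob\inP r$ as $m,n\to\infty$, whether $n$ tends
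to infinity first or $m$ grows with $n$.
\end{enumerate}
\end{theorem}

CM also compare $\dhat$ with the statistic
$\dtil=2\{\overline L(\overline\psi)-\overline L(\overline\psi_0)\}$ of \citet{mr92},
and propose a second estimator,
\[
\rpos=\max\Bigl\{0,\ \frac{m+1}{k(m-1)}(\dbar-\dhat)\Bigr\}.
\]
Here $\dbar$ is the average of
$d^{(\ell)}=2\{L^{(\ell)}(\widehat\psi^{(\ell)})-L^{(\ell)}(\widehat\psi_0^{(\ell)})\}$.
For these results they assume classical complete-data regularity, but normality and
equal fractions only for $\theta$. Our argument covers that setting too.

\begin{corollary}\label{cor}
Suppose $H_0$, Assumptions~\ref{a:lik}(a--c) and~\ref{a:tacit}, and that each
$\widehat\psi^{(\ell)}$ and $\widehat\psi_0^{(\ell)}$ is $\sqrt n$-consistent. Suppose
Assumptions~\ref{a:lik}(d), \ref{a:imp} and~\ref{a:efmi} only for the estimators of
$\theta$, with $\cU_\theta=G\,\cU G^\T$ in place of $\cU$. Then, for fixed $m>1$, as
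$n\to\infty$,
\[
\dtil/\dhat\inP1
\qquad\text{and}\qquad
(\dhat/k,\ \rpos)\inD((1+r_m)M_1,\ r_mM_2).
\]
\end{corollary}

\section{Comparison with Existing Arguments}\label{sec:comp}
Table~\ref{tab} shows what becomes of each step in Section~\ref{sec:old}. The
comparison is with CM, whose proof of Theorem~\ref{thm}(iii) is the only earlier one
known to us. \citet[Section~2.1]{chan22} also motivates his stacked statistics through
the Wald equivalence; his proofs are in a supplement that we have not examined.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm}.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Ingredient & CM & This paper\\
\midrule
Approximation of the pooled maximizer & \citet{wr98} & not needed\\
Orthogonal nuisance parameter & \citet{cr87} & not needed\\
Equivalence with MI Wald statistics & \citet{mr92} & not needed\\
Treatment of $H_0$ & expand the constrained estimate & tangent space\\
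Expansions of the likelihood & two & one\\
Normal representations & two & one\\
\bottomrule
\end{tabular}
\end{table}

Several ideas that we use are borrowed. Reading an LRT as a squared distance to a
tangent set goes back to \citet{chernoff54}; see also \citet[Chapter~16]{vdv98}.
Trapping a maximizer by inspecting a sphere is classical, and \citet{hp93} use
convexity to control the outside of the sphere, where we use the uniqueness of the
stationary point. The normal calculation is that of \citet{li91} and CM. The passage
from conditional to joint convergence is familiar from the bootstrap
\citep{bk19,lam22}. CM themselves observe, in their Appendix~A.2, that $\rrob$ is a
multiple of an average of non-negative deviances. Our contribution is to bound those
deviances before pooling, as in (\ref{eq:key}), and to derive the whole theory from
that bound.

\section{Conclusion, Limitation and Future Work}\label{sec:end}
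To first order, the test of CM is an analysis of variance of the $m$ standardized
estimates, with the mean in the numerator and the spread in the denominator.
Lemma~\ref{lem} makes this exact up to an explicit relative error. Two limitations
remain.
\begin{itemize}[itemsep=1pt]
\item Like CM, we assume a twice differentiable likelihood and an interior true value.
Models outside this class need a substitute for the Taylor step.
\item The $\chi^2$ limits require proper imputation and equal fractions of missing
information. Lemma~\ref{lem} requires neither, so it may be useful when the imputer's
model and the analyst's model disagree.
\end{itemize}

\appendix
\section{Supplementary Result}\label{app:A}
The following example shows that convergence of the Hessian at each fixed point, and at
the maximizer, cannot replace Assumption~\ref{a:tacit}(b). It is not used in the
proofs.

\begin{example}\label{ex}
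Let $b$ be smooth, even and non-increasing on $[0,\infty)$, with $b=1$ near $0$ and
$b=0$ outside $(-1,1)$. Take $h=k=1$, $\theta=\psi\in\mathbb{R}$, $n$ even, and
\[
f(x\mid\psi)=c_n\exp\Bigl\{-\frac12\sum_{i=1}^n(x_i-\psi)^2
+b\bigl(n(\bar x-\psi)\bigr)\Bigr\}.
\]
The constant $c_n$ is free of $\psi$, and the total variation distance from the law of
an $\cN(\psi,1)$ sample tends to zero. The score has the sign of $\bar x-\psi$, so
$\bar x$ is the only stationary point, and (a1) holds. Moreover, $-L''/n=1$ at
$\bar x$ and, with probability tending to one, at any fixed $\psi$.

Observe the first half of the sample. The observed-data likelihood is a normal
likelihood times a Gaussian smoothing of $e^b$. Both factors peak at $\bar x_{\obs}$,
so $\widehat\psi_{\obs}=\bar x_{\obs}$. Impute from the $\cN(\psi,1)$ model with a
flat prior. Given $X_{\obs}$, the differences
$\widehat\psi^{(\ell)}-\widehat\psi_{\obs}$ are then independent $\cN(0,1/n)$
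variables, and Assumptions~\ref{a:lik}--\ref{a:efmi} hold with $r=1$.

The $\ell$th deviance is
$n(\widehat\psi^{(\ell)}-\psi)^2+2-2b(n(\widehat\psi^{(\ell)}-\psi))$. For fixed
$m>1$, with probability tending to one, the $\widehat\psi^{(\ell)}$ are more than
$2/n$ apart, so at most one of the $m$ terms in $b$ is nonzero at any $\psi$. Thus
$\Delta(\Psi)\ge S+2(m-1)/m$ and $\rrob\ge2r_m$, contrary to parts (ii) and (iv) of
Theorem~\ref{thm}. Under $H_0$ we also have $\Delta(\Psi_0)\le S+\Ybar^2+2$, whence
$\Drob\le(\Ybar^2+2/m)/(1+2r_m)$. The limit of this bound has mean
$(2m+3)/(3m+2)<1$. The limit in part (iii) has mean at least one, by Jensen's
inequality, so part (iii) fails as well.
\end{example}

\section{Proofs}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem}]
Write the $\ell$th deviance as
$Q_\ell(u)=2\{L^{(\ell)}(\widehat\psi^{(\ell)})-L^{(\ell)}(\psi^\star+\cU^{1/2}u)\}$.
Let $C=u(A)$ and $K=\{u:|u|\le R\}$. Then $0\in C$ and
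$\Delta(A)=\inf_C\overline Q$. Both $Q_\ell$ and its gradient vanish at $Y_\ell\in K$,
and $\|\frac12\nabla^2Q_\ell-I_h\|\le\varepsilon$ on $K$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
(1-\varepsilon)|u-Y_\ell|^2\le Q_\ell(u)\le(1+\varepsilon)|u-Y_\ell|^2,
\qquad u\in K.
\end{equation}
Average over $\ell$, use (\ref{eq:anova}), and take infima over $C\cap K$. This gives
(\ref{eq:key}), provided that the points of $C$ outside $K$ affect neither
$\inf_C|u-\Ybar|$ nor $\inf_C\overline Q$.

For the first infimum, $|u|>R$ implies $|u-\Ybar|>2R/3>|0-\Ybar|$. For the second,
there is nothing to prove if $\overline Q$ has a minimizer over $C$ in $K$. Otherwise,
by hypothesis, each $Q_\ell$ attains its minimum over $\{u\in u(\Psi):|u|\ge R\}$ at
some $v_\ell$. We must have $|v_\ell|=R$, or $v_\ell$ would be a second stationary
point. Hence, for $|u|\ge R$, (\ref{eq:taylor}) gives
\[
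Q_\ell(u)\ge Q_\ell(v_\ell)\ge\tfrac12(2R/3)^2>\tfrac32(R/3)^2\ge Q_\ell(0)
\]
for every $\ell$, and so $\overline Q(u)>\overline Q(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
(i) By (\ref{eq:Delta}), $0\le\Delta(\Psi)\le\Delta(\Psi_0)$, and relabeling the
parameter changes no supremum or infimum.

(ii) Write $Y_\ell=W_n+Z_{n\ell}$, where $W_n=u(\widehat\psi_{\obs})$. By
Assumptions~\ref{a:lik}(d), \ref{a:imp} and~\ref{a:efmi}, we have
$W_n\inD\cN_h(0,(1+r)I_h)$, and the characteristic function $\varphi_{n\ell}$ of
$Z_{n\ell}$ given $X_{\obs}$ satisfies $\varphi_{n\ell}(t)\inP e^{-r|t|^2/2}$.
Conditional independence and bounded convergence give
\[
\E e^{is^\T W_n+i\sum_\ell t_\ell^\T Z_{n\ell}}
=\E\Bigl\{e^{is^\T W_n}\prod_\ell\varphi_{n\ell}(t_\ell)\Bigr\}
\to e^{-(1+r)|s|^2/2-r\sum_\ell|t_\ell|^2/2}.
\]
So $(Y_1,\ldots,Y_m)$ converges in law to an $\cN_h(0,rI_h)$ sample shifted by one
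independent $\cN_h(0,(1+r)I_h)$ vector. The shift does not affect $S$, and the mean of
a normal sample is independent of its residuals. Since $1+r+r/m=1+r_m$,
\begin{equation}\label{eq:normal}
\Bigl(\Ybar,\ \frac{m+1}{h(m-1)}\,S\Bigr)\inD
\bigl(\sqrt{1+r_m}\;\xi,\ r_mM_3\bigr),
\qquad \xi\sim\cN_h(0,I_h)\text{ independent of }M_3.
\end{equation}
The $Y_\ell$ are tight, so $R_n=O_p(1)$ in (\ref{eq:Rn}). As $\varepsilon(\cdot)$ is
non-decreasing, $\varepsilon(R_n)\inP0$. Thus Lemma~\ref{lem} applies with $R=R_n$,
with probability tending to one. Taking $A=\Psi$, for which $\Ybar\in K\subseteq u(A)$,
gives $\Delta(\Psi)=S+o_p(1)$. Part (ii) follows from (\ref{eq:normal}).

(iii) Let $C_n=u(\Psi_0)$. Under $H_0$ we have $0\in C_n$, so
$\dist(\Ybar,C_n)\le|\Ybar|=O_p(1)$. Taking $A=\Psi_0$ in Lemma~\ref{lem} and
subtracting $\Delta(\Psi)$ gives $\dhat=\dist^2(\Ybar,C_n)+o_p(1)$.

Let $V=\ker(G\,\cI^{-1/2})$, and let $P$ be the orthogonal projection onto $V^\perp$,
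which has dimension $k$. We claim that
\begin{equation}\label{eq:tangent}
\dist(y_n,C_n)\to\dist(y,V)=|Py|\qquad\text{whenever }y_n\to y.
\end{equation}
For $v\in V$, the implicit function theorem gives a curve $\gamma$ in $\Psi_0$ with
$\gamma(0)=\psi^\star$ and $\gamma'(0)=\cI^{-1/2}v$. The points
$u(\gamma(n^{-1/2}))\in C_n$ tend to $v$, so the upper limit in (\ref{eq:tangent}) is
at most $\dist(y,V)$. Conversely, choose $v_n\in C_n$ with
$|y_n-v_n|\le\dist(y_n,C_n)+1/n$. These points are bounded, because $0\in C_n$, and
\[
0=\sqrt n\,\{\theta(\psi^\star+\cU^{1/2}v_n)-\theta_0\}=G\,\cI^{-1/2}v_n+o(1).
\]
All their limit points therefore lie in $V$, so the lower limit is at least
$\dist(y,V)$.

By (\ref{eq:tangent}), $\dist(y,C_n)\to|Py|$ uniformly on bounded sets. Hence
\begin{equation}\label{eq:num}
\dhat=|P\Ybar|^2+o_p(1).
\end{equation}
Since $|P\xi|^2\sim\chi^2_k$, part (iii) follows from (\ref{eq:normal}) and the
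continuous mapping theorem.

(iv) If $n\to\infty$ first, use part (ii): the limit $r_mM_3$ has mean $r_m\to r$ and
variance $2r_m^2/\{h(m-1)\}\to0$. If $m$ grows with $n$, then
$S=(1-1/m)\tr(\cU^{-1}B)\inP hr$ by Assumptions~\ref{a:imp} and~\ref{a:efmi}. With
probability tending to one, Lemma~\ref{lem} gives
$|\Delta(\Psi)-S|\le\varepsilon(R_n)S$. Thus $\Delta(\Psi)\inP hr$ and $\rrob\inP r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The derivation of (\ref{eq:num}) used the tightness of the $Y_\ell$, but not their
normality. So it holds here, and applied to a single data set it gives
$d^{(\ell)}=|PY_\ell|^2+o_p(1)$. The matrix $J=\cU_\theta^{-1/2}G\,\cU^{1/2}$ is free
of $n$ and satisfies $J^\T J=P$. Therefore
\[
\dhat=|J\Ybar|^2+o_p(1),\qquad
\dbar-\dhat=\frac1m\sum_{\ell=1}^m|JY_\ell-J\Ybar|^2+o_p(1).
\]
Differentiability of $\theta$ gives
$JY_\ell=\cU_\theta^{-1/2}\{\theta(\widehat\psi^{(\ell)})-\theta_0\}+o_p(1)$. The
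joint limit is now (\ref{eq:normal}) with $k$ in place of $h$.

Next let $v_\ell=u(\widehat\psi_0^{(\ell)})\in C_n$, which is $O_p(1)$. By
(\ref{eq:tangent}), $Pv_\ell=o_p(1)$. By (\ref{eq:taylor}), on a ball of radius
$O_p(1)$ containing all the $Y_\ell$ and $v_\ell$,
\[
|Y_\ell-v_\ell|^2=d^{(\ell)}+o_p(1)=|P(Y_\ell-v_\ell)|^2+o_p(1).
\]
Pythagoras' theorem then gives $Y_\ell-v_\ell=PY_\ell+o_p(1)$. Using
(\ref{eq:taylor}) and (\ref{eq:anova}) once more,
\[
\dtil=\overline Q(\overline v)-\overline Q(\Ybar)
=|\overline v-\Ybar|^2+o_p(1)=|P\Ybar|^2+o_p(1)=\dhat+o_p(1).
\]
The limit of $\dhat$ has no atom at zero, so $\dtil/\dhat\inP1$.
\end{proof}

\end{document}
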